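\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The price of robustness for long-term investment\\ in illiquid markets with negative memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-neutral investor trades in discrete time under power-law instantaneous price impact. She observes prices from time $0$ on and knows only that their increments are stationary, ergodic and have negative memory. We determine the best growth exponents of expected wealth among the trading rules whose expected wealth stays bounded below in each such model. Unless the impact is linear, all these rules miss the optimal growth rate by a power of the horizon in every Gaussian model of the class.
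\end{abstract}

\section{Introduction}

Fractional Brownian motion (FBM) with Hurst parameter $H<1/2$ is the standard example of a price whose moves tend to be reversed later. If trading at speed $x$ costs $\lambda|x|^{\alpha}$ with $\alpha>1$, this tendency yields only finite expected profits, see \cite{gr}. It was shown in \cite{gnr} that the best of them are of order $T^{1+Hq}$ over a horizon $T$, where $q=\alpha/(\alpha-1)$.

Nagy and R\'asonyi \cite{nr} obtained the same order, in discrete time and for small $\lambda$, for all stationary Gaussian increments with negative memory. Negative memory is a condition on the covariance alone, and their contrarian strategy uses neither the covariance nor $H$. This suggests that negative memory can be exploited at the optimal rate with no further knowledge of the model.

We show that the exponent $1+Hq$ survives the removal of the Gaussian hypothesis only for linear impact ($\alpha=2$), and we find what replaces it. Call a trading rule \emph{safe} if its expected wealth stays bounded below, as $T\to\infty$, in each stationary ergodic model with negative memory. For $\alpha\leq 2$ the best exponents of safe rules are
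$$
1+\frac{2Hq}{2+H(q-2)}\ \mbox{ in Gaussian models},\qquad
1+\frac{Hq}{1+H(q-2)}\ \mbox{ in the worst model}.
$$
For $\alpha>2$ they are $1+Hq/(2+H(q-2))$ and $1$. One explicit rule attains both exponents for all $H$ simultaneously. For $\alpha<2$ the obstruction persists under light tails: a rule of optimal order in a single Gaussian model has unbounded expected losses in some model whose increments are sub-Gaussian and have exactly the covariance of FBM increments with a smaller Hurst parameter.

The closest earlier results are those of \cite{gnr,nr}. Outside the Gaussian setting, \cite{gnr} treats a class of self-similar prices, and \cite{dg} solves the case $\alpha=2$ for any square-integrable price with a known law. Liquidation strategies that are insensitive to the law of a martingale price were found in \cite{schied}, again for linear impact. We know of no earlier result on the growth rate that is lost when the impact is nonlinear and the law is unknown. The phenomenon is analogous to the cost of adaptation in nonparametric statistics, see \cite{lepskii,bl}.

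Several of our tools have precedents. The martingale bound in Lemma \ref{dual} is the easy half of the duality in \cite{ds,gr}. Negative memory was generated by superposing rectangular pulses in \cite{cm}. Our rule combines a variant of the market-making identity of \cite{ck} with the idea, familiar from portfolio insurance \cite{bp}, of letting past gains determine the admissible exposure.

Our conclusions concern exponents, not constants or logarithmic factors. They apply to rules that use only the prices observed since time $0$, as the strategy of \cite{nr} does. Some restriction of this kind is needed for the question to arise, since the infinite past of an ergodic process reveals its law.

\section{Market model}

We use the trading mechanism of \cite{nr}. Fix $\alpha>1$ and $\lambda>0$, and set $q:=\alpha/(\alpha-1)$. Given price increments $z=(z_1,\ldots,z_T)\in\mathbb{R}^T$, the price is $s_0=0$, $s_t=z_1+\cdots+z_t$.

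Since the same strategy will be used under different laws, we define it path by path. A \emph{rule} specifies, for each horizon $T\geq1$, Borel functions $\phi_t=\phi^T_t(z_1,\ldots,z_t)$, $0\leq t\leq T$, such that $\sum_{t=0}^T\phi_t=0$ for all $z$. Here $\phi_t$ is the number of shares bought at time $t$, and the constraint says that the position is liquidated by the end. Starting with no cash and no shares, the investor finishes with
$$
X_T(z):=-\sum_{t=0}^T\phi_ts_t-\lambda\sum_{t=0}^T|\phi_t|^{\alpha}.
$$
The dependence on the rule is suppressed in the notation. Note that $X_T(z)$ is concave in $\phi$.

When the increments form a process $Z=(Z_t)_{t\in\mathbb{Z}}$, we write $S_t=Z_1+\cdots+Z_t$ and
$$
g_T(Z):=E[X_T(Z_1,\ldots,Z_T)].
$$
An expectation is taken to be $-\infty$ when the negative part is not integrable.

\section{Safe long-term investment}

The following is the assumption of \cite{nr}, whose parameter $\chi$ equals $2H-2$, with Gaussianity removed.

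\begin{assumption}\label{ass}
The process $Z$ is strictly stationary, ergodic, centred and square-integrable. For some $H\in(0,1/2)$, $T_0>0$ and $J_1,J_2<0$, its covariance $r(t):=E[Z_0Z_t]$ satisfies
$$
J_1t^{2H-2}\leq r(t)\leq J_2t^{2H-2}\quad(t\geq T_0),\qquad \sum_{t\in\mathbb{Z}}r(t)=0.
$$
\end{assumption}

Let $\mathcal{M}_H$ be the class of these processes and let $\mathcal{G}_H$ consist of its Gaussian members.

\begin{remark}
The increments of FBM with parameter $H<1/2$ belong to $\mathcal{G}_H$. Their covariance is
$$
r_H(d):=\tfrac12\left(|d+1|^{2H}-2|d|^{2H}+|d-1|^{2H}\right).
$$
For all $d\geq1$ it is negative, and $|r_H(d)|$ lies between two positive multiples of $d^{2H-2}$. All our counterexamples have a covariance of this form and are mixing in the sense of ergodic theory.
\end{remark}

\begin{definition}
A rule is \emph{safe} if $\liminf_{T\to\infty}g_T(Z)>-\infty$ for every $H\in(0,1/2)$ and every $Z\in\mathcal{M}_H$.
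\end{definition}

No uniformity in $Z$ is required. Define
$$
\gamma(H):=\begin{cases}\dfrac{Hq}{1+H(q-2)},&\alpha\leq2,\\[2mm] 0,&\alpha>2,\end{cases}
\qquad\quad
\Gamma(H):=\begin{cases}\dfrac{2Hq}{2+H(q-2)},&\alpha\leq2,\\[3mm] \dfrac{Hq}{2+H(q-2)},&\alpha>2.\end{cases}
$$
If $\alpha=2$ then $\gamma(H)=\Gamma(H)=Hq$. Otherwise $\gamma(H)<\Gamma(H)<Hq$.

\begin{theorem}\label{main}
Let $\alpha>1$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] There is a safe rule, depending only on $\alpha$ and $\lambda$, such that for all $H\in(0,1/2)$ and $\varepsilon>0$,
$$
g_T(Z)\geq T^{1+\gamma(H)-\varepsilon}\quad(Z\in\mathcal{M}_H),\qquad
g_T(Z)\geq T^{1+\Gamma(H)-\varepsilon}\quad(Z\in\mathcal{G}_H),
$$
once $T$ exceeds a threshold depending on $Z$ and $\varepsilon$.
\item[(b)] For every safe rule, $H\in(0,1/2)$, $Z\in\mathcal{G}_H$ and $\varepsilon>0$,
$$
g_T(Z)\leq T^{1+\Gamma(H)+\varepsilon}\quad\mbox{for all large }T.
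$$
\item[(c)] For every $H\in(0,1/2)$ there are a mixing $Z^*\in\mathcal{M}_H$ with covariance $r_H$ and horizons $T_j\to\infty$ such that, for every safe rule and $\varepsilon>0$,
$$
g_{T_j}(Z^*)\leq T_j^{1+\gamma(H)+\varepsilon}\quad\mbox{for all large }j.
$$
\end{enumerate}
\end{theorem}

For square-root impact ($\alpha=3/2$) and $H=1/4$, the exponent of \cite{nr} is $7/4$. Safe rules reach $5/3$ in the same Gaussian models and can guarantee $8/5$ in general.

The models behind (b) and (c) contain rare large jumps. For $\alpha<2$, light-tailed models already rule out the optimal order, even when the memory parameter is known to be one of two nearby values.

\begin{theorem}\label{light}
Let $1<\alpha<2$ and $0<h<H<1/2$. Suppose that a rule satisfies
$$
\limsup_{T\to\infty}g_T(Z)/T^{1+Hq}>0
$$
for some $Z\in\mathcal{G}_H$. Then there is a mixing $Z'\in\mathcal{M}_h$ with covariance $r_h$ such that $E[\exp(c(Z_0')^2)]<\infty$ for some $c>0$ and
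$$
\liminf_{T\to\infty}g_T(Z')=-\infty.
$$
\end{theorem}

In particular, this applies to the strategy of \cite{nr} when $\lambda$ is small.

\begin{remark}
For $\alpha<2$, the power loss in Theorem \ref{main} is caused by two kinds of ignorance together. If $H$ is known, the order $T^{1+Hq}/\log T$ can be guaranteed in every model of $\mathcal{M}_H$, see \eqref{known} below. If $H$ is unknown but $Z$ is Gaussian, the strategy of \cite{nr} divided by $\log T$ achieves the same. Indeed, multiplying a strategy by a small constant $\delta$ has the effect of replacing $\lambda$ by $\lambda\delta^{\alpha-1}$ and multiplying wealth by $\delta$, and concavity covers the smaller factor $1/\log T$.
\end{remark}

\begin{remark}
Here is the intuition behind $\Gamma$ for $\alpha<2$. Trading on a time scale $L$ earns about $TL^{Hq}$. It requires positions so large that one adverse jump of size $K=TL^{H-1}$ causes a loss of the same order. A model with memory parameter near $0$ can imitate the Gaussian model and then make such a jump, with probability about $K^{-2}$ per horizon. Its other paths offer only about $T$ in compensation. Safety thus requires $L^{Hq}\lesssim K^2$, that is, $L^{Hq}\lesssim T^{\Gamma(H)}$.
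\end{remark}

\section{Proofs}

The positive constants $c,C$ may change from line to line. They may depend on $\alpha$, $\lambda$, $h$, $H$ and the law of a given process $Z$, but not on horizons or time scales. We write $a\asymp b$ when $cb\leq a\leq Cb$, and abbreviate $\gamma=\gamma(H)$, $\Gamma=\Gamma(H)$.

\subsection{General bounds for covariances and profits}

Let $Z\in\mathcal{M}_H$ and $F(k):=\sum_{i\leq k}r(i)=-\sum_{i>k}r(i)$. By Assumption \ref{ass},
\begin{equation}\label{tail}
|r(k)|\leq C(1+|k|)^{2H-2},\qquad |F(k)|\leq C(1+|k|)^{2H-1},\qquad k\in\mathbb{Z}.
\end{equation}
For an integer $L\geq1$ put
$$
\sigma_L^2:=E[S_L^2],\qquad \mu_L:=-\frac1L\sum_{i=0}^{L-1}E\left[S_L(S_{2L+i}-S_{L+i})\right].
$$

\begin{lemma}\label{var}
We have $\sigma_L\leq CL^H$ for all $L$, and $cL^{2H}\leq\mu_L\leq\sigma_L^2$ for large $L$.
\end{lemma}
\begin{proof}
The first claim follows from $\sigma_{k+1}^2-\sigma_k^2=\sum_{|i|\leq k}r(i)=2F(k)$. The Cauchy--Schwarz inequality gives $\mu_L\leq\sigma_L^2$. Finally,
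$$
\mu_L=-\frac1L\sum_{i=0}^{L-1}\sum_{j=0}^{L-1}\sum_{k=1}^{L}r(i+j+k).
$$
Only boundedly many triples have $i+j+k<T_0$, and all others satisfy $-r(i+j+k)\geq|J_2|(3L)^{2H-2}$.
\end{proof}

The deviation of the price from its exponential moving average on the scale $L$ is
$$
D_t:=\sum_{k\geq0}(1-1/L)^kZ_{t-k}.
$$
It satisfies
\begin{equation}\label{rec}
Z_t=D_t-D_{t-1}+D_{t-1}/L.
\end{equation}

\begin{lemma}\label{ema}
For all $s,t\in\mathbb{Z}$ and $k\geq0$,
$$
\|D_t\|_2\leq CL^H,\qquad \|D_t-D_s\|_2\leq C\min(L,|t-s|)^H,\qquad |E[D_0Z_{-k}]|\leq C(k+1)^{2H-1}.
$$
\end{lemma}
\begin{proof}
The weights $p_j:=L^{-1}(1-1/L)^j$, $j\geq0$, sum to $1$ and satisfy $\sum_j(j+1)p_j=L$. Since $D_t=\sum_jp_j(Z_t+\cdots+Z_{t-j})$, Lemma \ref{var} and Jensen's inequality give the first bound. It implies the second for $|t-s|\geq L$. For $|t-s|<L$, summing \eqref{rec} gives
$$
\|D_t-D_s\|_2\leq C|t-s|^H+C|t-s|L^{H-1}\leq C|t-s|^H.
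$$
For the third bound, write $E[D_0Z_{-k}]=\sum_jp_jF(j-k)-F(-k-1)$. By \eqref{tail}, the last term and the indices with $|j-k|\geq k/2$ contribute at most $C(k+1)^{2H-1}$. For the other indices $p_j\leq1/(j+1)\leq2/(k+1)$, as the weights decrease, and the corresponding values $|F(j-k)|$ sum to at most $C(k+1)^{2H}$.
\end{proof}

\begin{lemma}\label{dual}
Let $\eta_1,\ldots,\eta_T$ have finite $q$-th moments, and let $\Pi_t=\eta_1+\cdots+\eta_t$ be adapted to a filtration $(\mathcal{H}_t)_{t=0}^T$. Let $M$ be a martingale in this filtration with finite $q$-th moments. Then every rule satisfies
$$
E[X_T(\eta)]\leq C\sum_{t=0}^TE|\Pi_t-M_t|^q,
$$
where $C$ depends only on $\alpha$ and $\lambda$. The same holds conditionally on any event of $\mathcal{H}_0$.
\end{lemma}
\begin{proof}
Young's inequality gives $X_T\leq C\sum_t|\Pi_t|^q-\frac{\lambda}{2}\sum_t|\phi_t|^{\alpha}$. Hence $E[X_T]=-\infty$ unless all $E|\phi_t|^{\alpha}$ are finite. If they are, then $E\sum_t\phi_tM_t=E[M_T\sum_t\phi_t]=0$. It remains to use $-\phi_t(\Pi_t-M_t)-\lambda|\phi_t|^{\alpha}\leq C|\Pi_t-M_t|^q$.
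\end{proof}

\subsection{Two families of trading plans}

In this subsection $\alpha\neq2$, $T$ is large and $n:=\lfloor T/2\rfloor$. A \emph{plan} prescribes $\phi_0,\ldots,\phi_{n-1}$. It generates the share and cash positions
$$
\Phi_t:=\sum_{u<t}\phi_u,\qquad Y_t:=-\sum_{u<t}(\phi_uS_u+\lambda|\phi_u|^{\alpha}).
$$
We complete it to a rule by setting $\phi_t=-\Phi_n/n$ for $n\leq t<2n$ and $\phi_t=0$ afterwards. Put $\kappa:=n$ if $\alpha<2$ and $\kappa:=(4\lambda)^{1/(1-\alpha)}$ if $\alpha>2$. Define the \emph{reserve}
$$
V_t:=Y_t-\frac{\Phi_t^2}{4\kappa}-\lambda n^{1-\alpha}|\Phi_t|^{\alpha},\qquad 0\leq t\leq n.
$$
With $\bar S:=n^{-1}\sum_{t=n}^{2n-1}S_t$ we have, on every path,
\begin{equation}\label{reserve}
X_T=Y_n+\Phi_n\bar S-\lambda n^{1-\alpha}|\Phi_n|^{\alpha}\geq V_n-\kappa\bar S^2.
\end{equation}

A \emph{tracking plan} maintains a reference price $m_t$ through
$$
m_0=0,\qquad y_t=\psi(S_t-m_t),\qquad m_{t+1}=m_t+y_t/L,\qquad \phi_t=-\kappa y_t/L.
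$$
For $\alpha<2$ there is one plan for each power of two $L\leq n$, with $\psi(x)=x1_{\{|x|>b\}}$ and $b>0$ given by $b^{2-\alpha}=4\lambda(n/L)^{\alpha-1}$. For $\alpha>2$ there is a single plan, with $L=1$ and $\psi(x)=\max(-1,\min(1,x))$.

\begin{lemma}\label{track}
Every tracking plan satisfies $V_n\geq-C\kappa$ on every path. If $Z\in\mathcal{M}_H$ and $T$ is large, one of them satisfies $E[V_n]\geq cT^{1+\gamma}$.
\end{lemma}
\begin{proof}
We have $\Phi_t=-\kappa m_t$ and $x\psi(x)\geq\psi(x)^2$. Thus
$$
-\phi_tS_t\geq\frac{\kappa}{L}(y_tm_t+y_t^2)\geq\frac{\kappa}{2}(m_{t+1}^2-m_t^2)+\frac{\kappa y_t^2}{2L}.
$$
The choices of $b$ and $\kappa$ ensure $\lambda|\phi_t|^{\alpha}\leq\kappa y_t^2/(4L)$, so
$$
V_n\geq\frac{\kappa}{4L}\sum_{t<n}y_t^2+\left(\frac{\kappa m_n^2}{4}-\lambda n^{1-\alpha}\kappa^{\alpha}|m_n|^{\alpha}\right).
$$
For $\alpha<2$ the bracket equals $n(m_n^2/4-\lambda|m_n|^{\alpha})\geq-C\kappa$. For $\alpha>2$ it equals $\frac{\kappa}{4}(m_n^2-n|m_n/n|^{\alpha})$, which is nonnegative because $|m_n|\leq n$. This proves the first claim.

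Let $\alpha>2$. If $|y_t|<1$ then $m_{t+1}=S_t$. Hence $y_t^2+y_{t+1}^2\geq\min(1,Z_{t+1}^2)$ always, and $E[V_n]\geq cT$ follows.

Let $\alpha<2$. Since $|S_t-m_t|\leq b+|y_t|$, for $0\leq t<n-L$ we have
$$
|S_{t+L}-S_t|\leq2b+|y_t|+|y_{t+L}|+\frac1L\sum_{u=t}^{t+L-1}|y_u|.
$$
Squaring and summing yields $12E\sum_{t<n}y_t^2\geq(n-L)(\sigma_L^2-16b^2)$. Moreover, $b/L^H$ is a constant multiple of $(n/L^{1+H(q-2)})^{1/(q-2)}$. Choose $L$ between $C_1T^{1/(1+H(q-2))}$ and twice that number, so that $L=o(T)$. By Lemma \ref{var}, a large enough constant $C_1$ ensures $32b^2\leq\sigma_L^2$. Then
\[
E[V_n]\geq cT^2L^{2H-1}-CT\geq cT^{1+\gamma}.\qedhere
\]
\end{proof}

The second family is built from \emph{round trips}. A round trip with starting time $s$, scale $L$ and size $\Lambda>0$ observes $U=S_{s+L}-S_s$. It then trades $-\Lambda U/L$ at each time in $[s+L,s+2L)$ and $\Lambda U/L$ at each time in $[s+2L,s+3L)$. Its net result is
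\begin{equation}\label{trip}
-\Lambda UW-2\lambda L^{1-\alpha}|\Lambda U|^{\alpha},\qquad W:=\frac1L\sum_{i=0}^{L-1}(S_{s+2L+i}-S_{s+L+i}),
\end{equation}
and $-E[UW]=\mu_L$.

For each power of two $L\leq n/3$ set
$$
N:=\lfloor n/(3L)\rfloor,\qquad Q:=\frac{N}{\log^2T},\qquad \Lambda_k:=\frac{\kappa Q}{\log^3T}\,e^{(k-N)/Q}\quad(0\leq k\leq N).
$$
The \emph{reinvestment plan} of scale $L$ performs, for $k=1,\ldots,N$, the round trip with starting time $3L(k-1)$ and size $\Lambda_k$, subject to one exception. At the first time $t$ when the intended trade would make $V_{t+1}<-1$, that trade and all later ones before time $n$ are cancelled. This can be decided at time $t$, and it guarantees $V_n\geq-1$ on every path.

\begin{lemma}\label{reinvest}
If $Z\in\mathcal{G}_H$, $\varepsilon>0$ and $T$ is large, one of the reinvestment plans satisfies $E[V_n]\geq T^{1+\Gamma-\varepsilon}$.
\end{lemma}
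\begin{proof}
Let $L_0:=T^{\Gamma/(Hq)}$, so that $\kappa T\asymp L_0^{2+H(q-2)}$, and choose $L\asymp L_0T^{\varepsilon/2}$. As $\Gamma<Hq$, we may assume $\varepsilon$ so small that $N\asymp T/L$ grows like a positive power of $T$. We have
\begin{equation}\label{size}
\Lambda_N\leq\kappa T/L\leq CT^{-\varepsilon/2}L^{1+H(q-2)}.
\end{equation}
Let $U_k,W_k$ be the variables of the $k$-th round trip. Consider the event on which, for all $k\leq N$ and $t\leq n$,
\begin{equation}\label{good}
|U_k|\leq L^H\log T,\qquad |S_t|\leq T^H\log T,\qquad
\Big|\sum_{i=1}^k\Lambda_i(U_iW_i+\mu_L)\Big|\leq\Lambda_kL^{2H}N^{2/3}.
\end{equation}
We claim that its probability tends to $1$. For the first two conditions this follows from Gaussian tail bounds. By \eqref{tail} and Lemma \ref{var}, the covariance of $U_i$ or $W_i$ with $U_j$ or $W_j$ is at most $CL^{2H}(1+|i-j|)^{2H-2}$ in absolute value. The Gaussian formula for fourth moments then bounds the variance of the centred sum in \eqref{good} by $C\Lambda_k^2L^{4H}N$. Every polynomial $p$ of degree at most two in jointly Gaussian variables satisfies $\|p\|_8\leq C\|p\|_2$ with an absolute constant, see \cite[Chapter 5]{janson}. So the third condition fails for some $k$ with probability at most $CN\cdot N^{4-16/3}\to0$.

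Suppose \eqref{good} holds and no trade is cancelled. For $3L(k-1)\leq t\leq3Lk$,
$$
V_t\geq-\sum_{i=1}^{k-1}\Lambda_iU_iW_i-2\Lambda_k|U_k|\max_{u\leq n}|S_u|-\frac{\Lambda_k^2U_k^2}{4\kappa}-3\lambda L^{1-\alpha}\sum_{i=1}^k|\Lambda_iU_i|^{\alpha}.
$$
By \eqref{size} and $(q-2)(\alpha-1)=2-\alpha$, the last term is $o(L^{2H})\sum_{i=1}^k\Lambda_i$, uniformly in $k$. The first three terms together are at least
$$
\mu_L\sum_{i=1}^k\Lambda_i-C\Lambda_kL^{2H}\left(N^{2/3}+N^H\log^2T+Q/\log T\right),
$$
and the bracket is $o(Q)$. Also $\sum_{i=1}^k\Lambda_i\geq Q(\Lambda_k-\Lambda_0)$, because $\Lambda_i-\Lambda_{i-1}\leq\Lambda_i/Q$. For large $T$ we obtain
$$
V_t\geq\frac{\mu_L}{2}\sum_{i=1}^k\Lambda_i-\frac{\mu_LQ}{4}\Lambda_k\geq\frac{\mu_LQ}{4}(\Lambda_k-2\Lambda_0)\geq\frac{\mu_LQ}{4}\Lambda_k-1,
$$
where we used $\Lambda_0=\Lambda_Ne^{-\log^2T}$. Thus on the event \eqref{good} cancellation is never triggered, and $V_n\geq\mu_LQ\Lambda_N/4-1$. Elsewhere $V_n\geq-1$. The claim follows from
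\[
\mu_LQ\Lambda_N\asymp\kappa T^2L^{2H-2}\log^{-7}T\asymp T^{1+\Gamma-(1-H)\varepsilon}\log^{-7}T.\qedhere
\]
\end{proof}

\subsection{Models with prescribed covariance}

A \emph{pattern of size $T$} is a random sequence $\zeta=(\zeta_t)_{t\in\mathbb{Z}}$ that vanishes outside $[1,5T]$, has finite moments of all orders, has the same law as $-\zeta$, and satisfies $\sum_t\zeta_t=0$. We define
$$
a_{\zeta}(d):=\sum_tE[\zeta_t\zeta_{t+d}],\qquad
B_{T'}(\zeta):=\sum_{k=1-T'}^{5T-1}E[X_{T'}(\zeta_{k+1},\ldots,\zeta_{k+T'})]\in[-\infty,\infty).
$$
Thus $B_{T'}(\zeta)$ adds up the expected profits of a rule over all windows of length $T'$ that meet $[1,5T]$. Note that $a_{\zeta}(d)=0$ for $d\geq5T$ and that $\sum_{d\in\mathbb{Z}}a_{\zeta}(d)=0$. The next lemma plants a sequence of patterns in a stationary process.

\begin{lemma}\label{plant}
Let $h\in(0,1/2)$. Let $\zeta^j$, $j\geq1$, be patterns of strictly increasing sizes $T_j$, and let $\nu_j>0$ satisfy
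$$
\sum_j7T_j\nu_j\leq\frac14,\qquad \sum_j\nu_j|a_{\zeta^j}(d)|\leq|r_h(d)|\quad(d\geq1).
$$
Put $w_d:=|r_h(d)|+\sum_j\nu_ja_{\zeta^j}(d)$ and $A_j:=\max_{i<j}E(\sum_t|\zeta^i_t|)^q$, with $A_1:=0$. Let $\beta_T:=(\sum_{d=1}^Tdw_d)^{q/2}$ if $\alpha\leq2$, and $\beta_T:=1$ if $\alpha>2$.

Then there is a mixing $Z\in\mathcal{M}_h$ with covariance $r_h$ such that, for every rule and every $j$,
\begin{equation}\label{planted}
g_{T_j}(Z)\leq CT_j(\beta_{T_j}+A_j)+\nu_jB_{T_j}(\zeta^j)+\sum_{i>j}\nu_iB_{T_j}(\zeta^i)^+
\end{equation}
whenever the series converges. Here $C$ depends only on $\alpha$, $\lambda$ and $h$.
\end{lemma}
\begin{proof}
\emph{Construction.} Put $\nu_0:=1-\sum_j7T_j\nu_j\geq3/4$. Consider the Markov chain with states $0$ and $(j,k)$, $1\leq k\leq7T_j$, which moves from $(j,k)$ to $(j,k+1)$ when $k<7T_j$. From $0$ and from each $(j,7T_j)$ it moves to $0,(1,1),(2,1),\ldots$ with probabilities proportional to $\nu_0,\nu_1,\nu_2,\ldots$. The chain is irreducible and aperiodic. Its invariant law gives mass $\nu_0$ to $0$ and $\nu_j$ to each $(j,k)$. Take the stationary version indexed by $\mathbb{Z}$.

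Call a passage from $(j,1)$ to $(j,7T_j)$ an \emph{episode of type $j$}. Let $Z^{(1)}$ equal an independent copy of $\zeta^j$ on the middle $5T_j$ dates of each such episode, and zero at all other dates.

Let $I_t$ be the indicator that the chain is in state $0$ at time $t$. Then $E[I_0I_d]\geq1/2$, so $v_d:=w_d/E[I_0I_d]$ satisfies $0\leq v_d\leq2w_d\leq4|r_h(d)|$. Take symmetric variables $\xi_{t,d}$, $t\in\mathbb{Z}$, $d\geq1$, of variance $v_d$, independent of each other and of everything above. If $\alpha\leq2$ they are Gaussian. If $\alpha>2$ they take the values $0$ and $\pm2d^{1/(2-q)}$, which is possible since $v_d\leq4$; in this case $E|\xi_{t,d}|^q\leq v_d/d$. Set
$$
Z^{(2)}_t:=\sum_{d\geq1}\left(\xi_{t,d}I_tI_{t+d}-\xi_{t-d,d}I_{t-d}I_t\right),\qquad Z:=Z^{(1)}+Z^{(2)}.
$$
The series converges almost surely and in mean square, and $Z^{(2)}$ vanishes during episodes. The process $Z$ is a factor of the product of a mixing Markov chain and an i.i.d.\ sequence, so it is stationary and mixing.

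The two components are centred and uncorrelated. At lag $d\geq1$ their covariances are $\sum_j\nu_ja_{\zeta^j}(d)$ and $-w_d$, which add up to $r_h(d)$. Their variances are $-2\sum_{d\geq1}\sum_j\nu_ja_{\zeta^j}(d)$ and $2\sum_{d\geq1}w_d$, which add up to $r_h(0)$.

\emph{The profit bound.} Write $T=T_j$. We may assume $g_T(Z)>-\infty$ and condition on the chain. If $[1,T]$ meets the middle part of an episode of type $i\geq j$, it lies inside that episode. The investor then sees a copy of $(\zeta^i_{k+1},\ldots,\zeta^i_{k+T})$, and each $k\in[1-T,5T_i-1]$ occurs with probability $\nu_i$. These cases contribute at most the last two terms of \eqref{planted}.

Consider any other realization of the chain and let $t\leq T$. Complete patterns sum to zero, so at most two patterns, both of type less than $j$, contribute to $Z^{(1)}_1+\cdots+Z^{(1)}_t$. The conditional $q$-th absolute moment of this sum is at most $2^qA_j$. In $Z^{(2)}_1+\cdots+Z^{(2)}_t$, the coefficient of $\xi_{s,d}$ is $0$ or $\pm1$. It vanishes unless exactly one of $s,s+d$ lies in $[1,t]$, which happens for at most $2d$ values of $s$.

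Let $\alpha>2$, so $q<2$. For independent symmetric variables, conditioning on their absolute values gives $E|\sum\xi|^q\leq E(\sum\xi^2)^{q/2}\leq\sum E|\xi|^q$. The $q$-th absolute moment of the second sum is therefore at most $2\sum_dv_d\leq C$, and we apply Lemma \ref{dual} with $M=0$.

Let $\alpha\leq2$. The terms with $d\leq T$ give a Gaussian variable of variance at most $4\sum_{d\leq T}dw_d$. Each $\xi_{s,d}$ with $d>T$ enters at most one of $Z_1,\ldots,Z_T$. Hence these terms contribute to the price a process $M$ with independent centred Gaussian increments, independent of the other terms. Apply Lemma \ref{dual} with this $M$, revealing all the other terms at time $0$.

In both cases the conditional expected profit is at most $CT(\beta_T+A_j)$.
\end{proof}

\begin{lemma}\label{ruin}
Fix a rule, $h\in(0,1/2)$ and an infinite set $\mathcal{T}$ of horizons. For $T\in\mathcal{T}$ let $\zeta^T$ be a pattern of size $T$ and let $\nu_T>0$. Suppose that, as $T\to\infty$ in $\mathcal{T}$,
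\begin{enumerate}
\item[(i)] $T\nu_T\to0$ and $\nu_T\sup_{d\geq1}d^{2-2h}|a_{\zeta^T}(d)|\to0$;
\item[(ii)] $\nu_TB_{T'}(\zeta^T)^+\to0$ for each fixed $T'\in\mathcal{T}$;
\item[(iii)] $\nu_TB_T(\zeta^T)\leq-T^{1+\delta}$ eventually, where $\delta>hq$ if $\alpha\leq2$ and $\delta>0$ if $\alpha>2$.
\end{enumerate}
Then Lemma \ref{plant}, applied to a subsequence of these patterns, gives a process $Z'$ with $\liminf_Tg_T(Z')=-\infty$.
\end{lemma}
\begin{proof}
Choose $T_1<T_2<\cdots$ in $\mathcal{T}$ recursively, with $T=T_j$ so large that
$$
7T\nu_T\leq2^{-j-2},\qquad \nu_T|a_{\zeta^T}(d)|\leq2^{-j}|r_h(d)|\ \ (d\geq1),\qquad \nu_TB_{T_i}(\zeta^T)^+\leq2^{-j}\ \ (i<j),
$$
and $A_j\leq\log T$. The last requirement can be met since $A_j$ depends only on earlier choices. For $\alpha\leq2$, the bound $w_d\leq2|r_h(d)|$ gives $\beta_T\leq CT^{hq}$. By \eqref{planted}, for large $j$,
\[
g_{T_j}(Z')\leq CT_j(\beta_{T_j}+\log T_j)-T_j^{1+\delta}+1\longrightarrow-\infty.\qedhere
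\]
\end{proof}

\subsection{Key estimates}

We now turn a profit in a Gaussian model into a loss on a pattern. The pattern follows the Gaussian model for a random time and then makes a large move that compensates for its predictable drift. With a geometric waiting time, no rule can gain much overall. Cutting the waiting time off at $T$ removes only purely Gaussian windows, and so subtracts the Gaussian profit.

\begin{lemma}\label{key}
Let $Z\in\mathcal{G}_H$, let $1\leq\tau\leq L\leq T$ be integers and put $K:=TL^{H-1}$. There is a pattern $\zeta$ of size $T$ with the following properties.
\begin{enumerate}
\item The law of each $\zeta_t$ is a mixture of centred Gaussian laws with variances at most $C(1+K^2/\tau^2)$.
\item For each $h\in(0,1/2)$,
\begin{equation}\label{keycov}
\sup_{d\geq1}d^{2-2h}|a_{\zeta}(d)|\leq C(T+K^2T^{1-2h}).
\end{equation}
\item For every rule and every $T'\leq T$ with $g_{T'}(Z)\geq0$,
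\begin{equation}\label{keyprofit}
B_{T'}(\zeta)\leq CTT'\min(L,T')^{Hq}+CT'(\tau-1)K^q-e^{-1}Tg_{T'}(Z).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ be the process of Lemma \ref{ema} on the scale $L$. For an integer $s\geq0$ put $G_s:=-(T/L)D_s$ and
$$
\eta^s:=(Z_1,\ldots,Z_s,\underbrace{G_s/\tau,\ldots,G_s/\tau}_{\tau\text{ entries}}),
$$
extended by zero outside $[1,s+\tau]$. We call the last $\tau$ entries the \emph{first ramp}. Let $\ell$ and $R$ be independent of each other and of $Z$, with
$$
P(\ell\geq s)=\Big(\frac{T}{T+1}\Big)^s\quad(s\geq0),\qquad R\mbox{ uniform on }\{3T+1,\ldots,4T\}.
$$
Let $\Sigma$ be the sum of the entries of $\eta^{\ell\wedge T}$. The pattern $\zeta$ consists of $\eta^{\ell\wedge T}$, which vanishes outside $[1,2T]$, and a \emph{closing ramp} with entries $-\Sigma/\tau$ at the dates $R+1,\ldots,R+\tau$.

Given $(\ell,R)$, the sequence $\zeta$ is centred Gaussian. Since $\|G_s\|_2\leq CK$ and $T^H\leq K$, for $s\leq T$ any sum of consecutive entries of $\eta^s$ has standard deviation at most $CK$. This proves the first property.

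\emph{Covariances.} Condition on $\ell\wedge T=s$ and let $1\leq d\leq5T$. Four kinds of pairs contribute to $a_{\zeta}(d)$, and we bound the absolute value of each contribution.
\begin{itemize}
\item Pairs within $Z_1,\ldots,Z_s$ give at most $T|r(d)|\leq CTd^{2H-2}$.
\item Pairs within one ramp give at most $CK^2\tau^{-1}1_{\{d<\tau\}}\leq CK^2/d$.
\item Pairs joining $\eta^s$ to the closing ramp give, after averaging over $R$,
$$
\frac{1}{T\tau}\Big|\sum_{i=1}^{\tau}E\Big[\Sigma\sum_{u=3T+1}^{4T}\eta^s_{u+i-d}\Big]\Big|\leq\frac{CK^2}{T}\leq\frac{CK^2}{d}.
$$
\item Pairs joining $Z_1,\ldots,Z_s$ to the first ramp give, by Lemma \ref{ema}, at most
$$
\frac{CT}{L\tau}\sum_{k=(d-\tau)^+}^{d-1}(k+1)^{2H-1}\leq\frac{CT}{L}d^{2H-1}\leq\frac{CK^2}{d}.
$$
For the first inequality, each term is at most $Cd^{2H-1}$ if $d\geq2\tau$, and the sum is at most $Cd^{2H}\leq2C\tau d^{2H-1}$ otherwise. The second uses $T^{1+2H}/L\leq K^2$.
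\end{itemize}
Thus $|a_{\zeta}(d)|\leq C(Td^{2H-2}+K^2/d)$. As $T^{2H}\leq K^2$, this implies \eqref{keycov}.

\emph{Profits.} Define
$$
f(s):=\sum_{k=1-T'}^{s+\tau-1}E[X_{T'}(\eta^s_{k+1},\ldots,\eta^s_{k+T'})].
$$
The expected positive parts in this sum are bounded uniformly in $s$ and $k$, which justifies the interchanges of sums and expectations below.

Let $s\geq T$. The laws of the windows with $k<0$ do not depend on $s$. The $s-T'+1$ windows with $0\leq k\leq s-T'$ have the law of $(Z_1,\ldots,Z_{T'})$. By stationarity of $(Z,D)$, the law of each remaining window depends only on $k-s$. Hence $f(s)=f(T)+(s-T)g_{T'}(Z)$. Since $E(\ell-T)^+=T(1+1/T)^{-T}\geq T/e$, we get
\begin{equation}\label{cut}
E[f(\ell\wedge T)]\leq E[f(\ell)]-e^{-1}Tg_{T'}(Z).
\end{equation}

To bound $E[f(\ell)]$, let $\mathcal{H}_t$ be generated by the whole of $Z$ and the events $\{\ell\geq u\}$, $u\leq t$. Put $M_t=0$ for $t\leq0$ and
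$$
M_t-M_{t-1}:=\frac{D_{t-1}}{L}\left(1_{\{\ell\geq t\}}-T1_{\{\ell=t-1\}}\right),\qquad t\geq1.
$$
Given $\ell\geq t-1$, the two events have probabilities $T/(T+1)$ and $1/(T+1)$, so $M$ is a martingale. The price $\Pi_t:=\sum_{u\leq t}\eta^{\ell}_u$ is adapted. Writing $[t]:=\min(t^+,\ell)$, identity \eqref{rec} gives
$$
\Pi_t=M_t+D_{[t]}-D_0+\rho_t,\qquad |\rho_t|\leq|G_{\ell}|1_{\{\ell<t<\ell+\tau\}}.
$$
The window with index $k$ is counted on the event $\{k<\ell+\tau\}\in\mathcal{H}_k$. Its prices are $\Pi_t-\Pi_k$, $k\leq t\leq k+T'$. On this event apply Lemma \ref{dual} with the martingale $M_t+D_{[k]}-D_0-\Pi_k$, which differs from the price by $D_{[t]}-D_{[k]}+\rho_t$.

The expected number of counted windows is at most $3T$, and each date belongs to at most $T'+1$ of them. Conditioning on $\ell$ and using Lemma \ref{ema} with Gaussian moments, we find
\begin{equation}\label{geom}
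E[f(\ell)]\leq CTT'\min(L,T')^{Hq}+CT'(\tau-1)K^q.
\end{equation}

In $B_{T'}(\zeta)$, the windows with $k<(\ell\wedge T)+\tau$ end before the closing ramp and contribute $E[f(\ell\wedge T)]$. The others contain only zeros and entries of the closing ramp. Given $(\ell,R)$, compare the partial sums of that ramp with the martingale that jumps by $-\Sigma$ at time $R+1$. They differ on at most $\tau-1$ dates, by at most $|\Sigma|$. By Lemma \ref{dual}, these windows contribute at most $CT'(\tau-1)K^q$. Together with \eqref{cut} and \eqref{geom}, this proves \eqref{keyprofit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Part (a).} For small $T$ the rule does not trade. First let $\alpha\leq2$ and consider a single round trip with $s=0$, $L=\lfloor T/3\rfloor$ and $\Lambda=L^{1+H(q-2)}/\log T$. By \eqref{trip}, Jensen's inequality and Lemma \ref{var},
\begin{equation}\label{known}
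g_T(Z)\geq\Lambda\mu_L-2\lambda L^{1-\alpha}\Lambda^{\alpha}\sigma_L^{\alpha}\geq cT^{1+Hq}/\log T
\end{equation}
for $Z\in\mathcal{M}_H$ and large $T$. When $\alpha=2$ this rule does not depend on $H$, which settles that case.

For $\alpha\neq2$, take the arithmetic mean of the rules given by all tracking plans and all reinvestment plans. There are $O(\log T)$ of them, they depend only on $\alpha$, $\lambda$ and $T$, and each satisfies $V_n\geq-C\kappa$. Concavity, \eqref{reserve} and $E[\bar S^2]\leq CT^{2H}$ give
$$
g_T(Z)\geq\frac{c}{\log T}\max(E[V_n])^+-C\kappa T^{2H},
$$
where the maximum runs over the plans. The exponent of $\kappa T^{2H}$ is strictly below $1+\gamma$: for $\alpha<2$ we have $2H<\gamma$, and for $\alpha>2$ we have $2H<1$. Lemmas \ref{track} and \ref{reinvest} now give both inequalities in (a). The first of them implies safety.

\medskip
\emph{Part (b).} Suppose that $g_T(Z)>T^{1+\Gamma+\varepsilon}$ for all $T$ in an infinite set $\mathcal{T}$. Let $\zeta^T$ be the pattern of Lemma \ref{key} with $\tau=1$ and $L=\lceil T^{\Gamma/(Hq)}\rceil$, and put $\nu_T:=T^{-1-\Gamma-\varepsilon/2}$. We verify the conditions of Lemma \ref{ruin}.

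By \eqref{keyprofit}, $B_{T'}(\zeta^T)^+=O(T)$ for fixed $T'\in\mathcal{T}$, so (ii) holds. Also
$$
\nu_TB_T(\zeta^T)\leq CT^{1-\varepsilon/2}-e^{-1}T^{1+\varepsilon/2}\leq-T^{1+\varepsilon/3}
$$
for large $T\in\mathcal{T}$. It remains to choose $h\in(0,1/2)$.

If $\alpha\leq2$ then $K^2\asymp T^{\Gamma}$, so $\nu_TK^2T^{1-2h}\asymp T^{-2h-\varepsilon/2}$. We choose $h<\varepsilon/(3q)$. If $\alpha>2$ then $K^2\asymp T^{1+\Gamma}$, so $\nu_TK^2T^{1-2h}\asymp T^{1-2h-\varepsilon/2}$. We choose $h$ with $1-2h<\varepsilon/2$. In both cases (i) follows from \eqref{keycov}, and (iii) holds with $\delta=\varepsilon/3$. Hence the rule is not safe.

\medskip
\emph{Part (c).} If $\alpha>2$, apply Lemma \ref{plant} with $h=H$ and all patterns equal to zero. Since $X_T(0)\leq0$, every rule satisfies $g_{T_j}(Z^*)\leq CT_j$.

Let $\alpha\leq2$. For each $T$ put $L=L(T):=\lceil T^{\gamma/(Hq)}\rceil\leq T$ and $\theta_T:=\sum_{d=L}^T|r_H(d)|$. Then
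\begin{equation}\label{scales}
L^{Hq}\asymp T^{\gamma},\qquad T\theta_T\leq CTL^{2H-1}\leq CT^{\gamma},\qquad \theta_T\to0.
\end{equation}
Take independent variables $\omega,\Delta,R$, where $\omega=\pm\sqrt{T}$ with equal probabilities, $P(\Delta=d)=|r_H(d)|/\theta_T$ for $L\leq d\leq T$, and $R$ is uniform on $\{3T+1,\ldots,4T\}$. With $\mathbf{e}_t$ denoting the unit sequence at date $t$, define two patterns of size $T$:
$$
\zeta^T:=\omega(\mathbf{e}_1-\mathbf{e}_{1+\Delta}),\qquad
\tilde\zeta^T:=\omega(\mathbf{e}_1+\mathbf{e}_{1+\Delta}-2\mathbf{e}_R).
$$
Condition on $(\Delta,R)$. A window of length at most $L$ contains at most one nonzero entry of either pattern, and that entry is symmetric. If one of the two patterns is selected by a fair coin, then the entries at $1$ and $1+\Delta$ are independent and symmetric. The entry at $R$ is symmetric and shares no window of length $T$ with them. In all these situations the price in the window is a martingale, so Lemma \ref{dual} gives
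\begin{equation}\label{mirror}
B_{T'}(\zeta^T)\leq0,\quad B_{T'}(\tilde\zeta^T)\leq0\quad(T'\leq L),\qquad B_T(\zeta^T)+B_T(\tilde\zeta^T)\leq0.
\end{equation}

Put $\nu_T:=\theta_T/T$. For $d\geq1$ we have $\nu_Ta_{\zeta^T}(d)=r_H(d)1_{\{L\leq d\leq T\}}$. Choose $T_j$ recursively so that $L(T_{j+1})>T_j$, $7\theta_{T_j}\leq2^{-j-2}$ and $A_j\leq\log T_j$. Let $Z^*$ be the process given by Lemma \ref{plant} with $h=H$, patterns $\zeta^{T_j}$ and weights $\nu_{T_j}$. It does not depend on any rule. Since $w_d=0$ for $L(T_j)\leq d\leq T_j$, we have $\beta_{T_j}\leq CL(T_j)^{Hq}$. By \eqref{planted}, \eqref{scales} and \eqref{mirror},
\begin{equation}\label{star}
g_T(Z^*)\leq CT^{1+\gamma}+\nu_TB_T(\zeta^T),\qquad T\in\{T_1,T_2,\ldots\}.
\end{equation}

Suppose that $g_T(Z^*)>T^{1+\gamma+\varepsilon}$ on an infinite subset $\mathcal{T}$ of these horizons. We apply Lemma \ref{ruin} to $\tilde\zeta^T$, with weights $\tilde\nu_T:=T^{-\gamma}\nu_T$ and $0<h<\min(H,\varepsilon/(2q))$. By \eqref{star} and \eqref{mirror},
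$$
\tilde\nu_TB_T(\tilde\zeta^T)\leq CT-T^{1+\varepsilon},
$$
so (iii) holds with $\delta=\varepsilon/2$. Condition (ii) follows from \eqref{mirror}. Finally, $T\tilde\nu_T\to0$ and $|a_{\tilde\zeta^T}(d)|\leq T|r_H(d)|/\theta_T+4$. Using \eqref{scales} and $2H\leq\gamma$, for $1\leq d\leq5T$ we get
$$
\tilde\nu_Td^{2-2h}|a_{\tilde\zeta^T}(d)|\leq CT^{-\gamma}\left(T^{2H-2h}+\theta_TT^{1-2h}\right)\leq CT^{-2h}.
$$
So (i) holds as well, and the rule is not safe.
\end{proof}

\begin{proof}[Proof of Theorem \ref{light}]
There are $c_0>0$ and an infinite set $\mathcal{T}$ on which $g_T(Z)\geq c_0T^{1+Hq}$. For large $T\in\mathcal{T}$, let $\zeta^T$ be the pattern of Lemma \ref{key} with $L=\lceil c_1T\rceil$ and $\tau=\lceil T^H\rceil$. Here $c_1\in(0,1)$ is fixed so small that, for $T'=T$, the first term of \eqref{keyprofit} is at most $c_0T^{2+Hq}/(2e)$. From now on constants may depend on $c_0$ and $c_1$.

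We have $K\asymp T^H\asymp\tau$, so the second term of \eqref{keyprofit} is $O(T^{1+H+Hq})$. Therefore $B_T(\zeta^T)\leq-cT^{2+Hq}$ for large $T\in\mathcal{T}$.

Put $\nu_T:=T^{2h-2H-1}/\log T$. Condition (i) of Lemma \ref{ruin} follows from \eqref{keycov}. The entries of the patterns have uniformly bounded $q$-th absolute moments, so Lemma \ref{dual} with $M=0$ gives $B_{T'}(\zeta^T)^+=O(T)$ for fixed $T'$. This proves (ii). Condition (iii) holds for any $\delta$ with
$$
hq<\delta<Hq-2(H-h),
$$
and such a $\delta$ exists because $(H-h)(q-2)>0$.

Lemma \ref{ruin} gives a mixing $Z'$ with covariance $r_h$ and $\liminf_Tg_T(Z')=-\infty$. Given the Markov chain, $Z_0'$ is a pattern entry, or zero, or a centred Gaussian variable of variance at most $2\sum_dv_d$. By the first property in Lemma \ref{key}, its law is thus a mixture of centred Gaussian laws with uniformly bounded variances. Hence $E[\exp(c(Z_0')^2)]<\infty$ for small $c>0$.
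\end{proof}

\begin{thebibliography}{99}

\bibitem{bp} F. Black and A. F. Perold.
\newblock Theory of constant proportion portfolio insurance.
\newblock \emph{J. Econom. Dynam. Control}, 16:403--426, 1992.

\bibitem{bl} L. D. Brown and M. G. Low.
\newblock A constrained risk inequality with applications to nonparametric functional estimation.
\newblock \emph{Ann. Statist.}, 24:2524--2535, 1996.

\bibitem{ck} T. Chakraborty and M. Kearns.
\newblock Market making and mean reversion.
\newblock In \emph{Proceedings of the 12th ACM Conference on Electronic Commerce}, 307--314, 2011.

\bibitem{cm} R. Cioczek-Georges and B. B. Mandelbrot.
\newblock A class of micropulses and antipersistent fractional Brownian motion.
\newblock \emph{Stochastic Process. Appl.}, 60:1--18, 1995.

\bibitem{dg} Y. Dolinsky and D. Greenstein.
\newblock A note on optimal liquidation with linear price impact.
\newblock arXiv:2402.14100, 2024.

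\bibitem{ds} Y. Dolinsky and H. M. Soner.
\newblock Duality and convergence for binomial markets with friction.
\newblock \emph{Finance Stoch.}, 17:447--475, 2013.

\bibitem{gnr} P. Guasoni, Zs. Nika and M. R\'asonyi.
\newblock Trading fractional Brownian motion.
\newblock \emph{SIAM J. Financial Math.}, 10:769--789, 2019.

\bibitem{gr} P. Guasoni and M. R\'asonyi.
\newblock Hedging, arbitrage and optimality with superlinear frictions.
\newblock \emph{Ann. Appl. Probab.}, 25:2066--2095, 2015.

\bibitem{janson} S. Janson.
\newblock \emph{Gaussian Hilbert Spaces.}
\newblock Cambridge University Press, 1997.

\bibitem{lepskii} O. V. Lepskii.
\newblock On a problem of adaptive estimation in Gaussian white noise.
\newblock \emph{Theory Probab. Appl.}, 35:454--466, 1990.

\bibitem{nr} L. Nagy and M. R\'asonyi.
\newblock Optimal long-term investment in illiquid markets when prices have negative memory.
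\newblock \emph{Electron. Commun. Probab.}, 26, 2021. arXiv:2005.07080.

\bibitem{schied} A. Schied.
\newblock Robust strategies for optimal order execution in the Almgren--Chriss framework.
\newblock \emph{Appl. Math. Finance}, 20:264--286, 2013.

\end{thebibliography}
\end{document}
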